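# ANOMALY DETECTION ON CONNECTED SUBGRAPHS IN SMALL MEMORY: THE ELEVATED MEAN PROBLEM AND THE BURNING NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Elevated Mean statistic of a vertex-weighted graph is the largest ratio of weight to square root of size over its connected subgraphs. We ask how much memory is needed to approximate it when the graph $G$ is known and the weights count events that arrive in a stream. The answer is given by the burning number $b(G)$, a parameter introduced to model the spread of contagion.

In the first part, we construct a linear sketch for the statistic. Its analysis shows that the prize-collecting dynamic program on a tree tolerates sampling a constant number of children at every node, with an error that does not grow with the depth.

In the second part, we show that the sketch is nearly optimal on every connected graph. An $\alpha$-approximation needs $\Omega(b(G)/\alpha^2)$ bits, and $O_\varepsilon((1+b(G)/\alpha^2)n^\varepsilon)$ bits suffice once $\alpha\ge C_\varepsilon\sqrt{\log n}$. On trees this already holds for constant $\alpha$. We also characterize the memory of the $k$-Elevated Mean problem at polylogarithmic approximation ratios.

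## 1. Introduction

The data examined by a scan statistic are often counts of events. Two settings motivate this paper:

- **Traffic monitoring:** A device sees packets one at a time and may have too little fast memory to keep a counter for every host.
- **Pooled surveillance:** Several agencies record cases in the same region. They would like to test for an outbreak by exchanging short summaries.

In both settings the network is known in advance, and an alarm is raised when the Elevated Mean statistic is large. Storing all the counts takes memory at least linear in the number $n$ of vertices. We ask which property of the network determines the memory that is really needed.

The burning number $b(G)$ is the least $b$ such that balls of radii $0,1,\dots,b-1$ cover $G$. We prove that for every connected graph and every $\alpha=\omega(\sqrt{\log n})$, the optimal memory of an $\alpha$-approximation is

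$$\left(1+\frac{b(G)}{\alpha^2}\right)n^{o(1)}.$$

For an $O(\log n)$-approximation, the memory is therefore $n^{1/2+o(1)}$ on a path, $n^{1/3+o(1)}$ on a square grid, and $n^{o(1)}$ on a graph of logarithmic diameter.

The reason for the lower bound is simple. If $m$ unit events occur at pairwise distance at least $m$, the statistic is $O(1)$, so an algorithm must notice when one of these $m$ locations repeats many times. The largest possible $m$ is $\Theta(b(G))$. Most of the work goes into the converse, since the optimum subgraph can be far too large to store and can be hidden among many scattered events.

### 1.1. Related Work

Arias-Castro, Candès, and Durand [5] studied the detection power of the statistic. Yu [22] gave a $\sqrt2$-approximation for the Elevated Mean problem and a $(3+\varepsilon)$-approximation for the $k$-Elevated Mean problem, through prize-collecting Steiner trees [20]. These algorithms have access to all the weights.

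Agarwal et al. [1] proved streaming lower bounds for scan statistics over rectangles. Błasiok et al. [7] characterized the memory of symmetric norms, which covers the complete graph. Graph-structured compressed sensing [18] recovers a connected signal, with a number of measurements that grows at least linearly with its size. Streaming algorithms for spanning trees and Steiner forests [11, 12, 19] estimate the cost of connecting prescribed points, whereas here the points must also be selected. We know of no earlier graph-by-graph memory bound for the Elevated Mean problem.

Our sketch combines several known ideas: tree embeddings [14], used in streaming by Indyk [19]; height reduction [10]; priority sampling [13]; and random rescaling followed by a heavy-hitter sketch [4]. Nested sampling appears in [3, 11]. A polylogarithmic overhead per level, as in [3], would be too expensive for our ratios, and Theorem 3.6 is the new ingredient that avoids it. The lower bound adapts the disjointness reduction of [2].

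### 1.2. Structure of the Paper

Section 2 defines the model and the graph parameters. Section 3 gives the sketches, in Theorems 3.9 and 3.10. Section 4 proves the lower bound, relates it to the burning number, and states the main result, Theorem 4.3. Section 5 shows that the characterization fails for ratios close to 1.

## 2. Problem

### 2.1. Elevated Mean Problem in a Stream

Throughout, $G=(V,E)$ is connected and has $n\ge2$ vertices. We write $x_+=\max(x,0)$ and $p(S)=\sum_{v\in S}p(v)$. For $p:V\to\mathbb R^{\ge0}$, let

$$OPT_k(p)=\max\left\{\frac{p(S)}{\sqrt{|S|}}: G[S]\text{ is connected},\ 1\le|S|\le k\right\}.$$

The vector $p$ starts at zero and receives at most $L=n^{O(1)}$ updates $p(v)\leftarrow p(v)\pm1$. The final vector is nonnegative.

**Definition 2.1.** A one-pass algorithm is an *$\alpha$-approximation* if, on every stream, it returns $VAL\in[OPT_k/\alpha,\,OPT_k]$ with probability at least $2/3$. Its *memory* is the number of bits kept between updates. The graph, the random numbers, and tables computed from these two are read-only and are not counted. Let $M_k(G,\alpha)$ be the least memory of an $\alpha$-approximation.

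We omit the subscript $k$ when $k=n$.

*Remark 2.2.* The algorithm returns a value rather than a subgraph. The value is all that a threshold rule such as $T_{EM}$ of [22] uses. Our algorithms store a linear function of $p$, so summaries from different sites can be added.

### 2.2. Price of Connectivity and Tree Distortion

Without constraints on the subgraph, the squared statistic of an indicator $\mathbf 1_A$ would be $|A|$. We call

$$\kappa_k=\max_{\emptyset\ne A\subseteq V}\frac{|A|}{OPT_k(\mathbf 1_A)^2}$$

the *price of connectivity*. Section 4 shows that $\kappa=\Theta(b(G))$.

**Lemma 2.3.** *For every $p\ge0$, we have $\|p\|_2^2\le(1+\ln n)\,\kappa_k\,OPT_k(p)^2$.*

*Proof.* Let $A$ consist of the $m$ heaviest vertices, and let $p_{(m)}$ be the least of their weights. Since $p\ge p_{(m)}\mathbf 1_A$, we get $OPT_k(p)^2\ge p_{(m)}^2m/\kappa_k$. Divide by $m$ and sum over $m$. □

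We say that $G$ has *tree distortion* $\rho$ if one can efficiently sample a tree $T_0$ with nonnegative edge lengths and $O(n)$ nodes, including $V$, such that $d_{T_0}\ge d_G$ and $\mathbb E\,d_{T_0}\le\rho\,d_G$ on $V$. Trees have $\rho=1$, outerplanar graphs have $\rho=O(1)$ [17], and all graphs have $\rho=O(\log n)$ [14]. We therefore always assume $1\le\rho=O(\log n)$.

## 3. Algorithm

We first reduce the problem to a dynamic program on shallow trees. We then replace its sums by samples, and show that the sampled program can be evaluated from a sketch.

### 3.1. Reduction to Shallow Trees

**Definition 3.1.** A *prize tree* is a rooted tree with nonnegative edge lengths, whose leaves are labeled by distinct vertices of $G$ and whose leaf edges have length 1. For a set $S$ of leaves, $c_T(S)$ is the length of the union of their paths to the root.

**Lemma 3.2.** *Let $\beta\ge2$, $h=2\lfloor\log_\beta n\rfloor+2$, and $\Gamma=44\beta\rho$. One can efficiently sample a family $\mathcal T$ of prize trees of height at most $h$, in which each vertex labels $O(\log n)$ leaves, such that:*

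*(a) Every nonempty leaf set $S$ of every $T\in\mathcal T$ is visited by a walk in $G$ with at most $2c_T(S)$ vertices, counted with multiplicity.*

*(b) For each fixed connected $S\subseteq V$, with probability at least $0.9$, some $T\in\mathcal T$ contains $S$ among its leaves and has $c_T(S)\le\Gamma|S|$.*

*Proof.* Sample $T_0$, root it at a centroid, and record it. Delete the centroid and recurse on the components. Each node lies in $O(\log n)$ recorded trees, and each subtree of $T_0$ lies in a recorded tree whose root it contains. In every recorded tree, attach to each $v\in V$ that it contains a new leaf labeled $v$, by an edge of length 1. Discard nodes with no labeled leaf below them.

The subtree of $T_0$ spanning $S$ has length at most $c_T(S)-1$. Traversing it twice and using $d_G\le d_{T_0}$ gives (a). If $S$ is connected in $G$, this subtree has expected length at most $\rho|S|$. Markov's inequality then gives (b) with $11\rho$ in place of $\Gamma$.

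We now reduce the height, following the idea of [10]. In a tree with $m$ leaves, call an internal node *large* if more than $m/\beta$ leaves lie below it. The large nodes form a union of fewer than $\beta$ paths from the root. Assign each large node to one such path containing it. Round its distance from the root up to a power of two, leaving zero unchanged.

Replace the large nodes by a new root with one child for each pair (path, rounded distance), at that distance. Move each non-large child of a large node $w$, with its edge and subtree, to the new node corresponding to $w$. Discard childless new nodes, and recurse inside each moved subtree that is not a leaf. Each call creates two levels and divides the number of leaves by at least $\beta$, so the final height is at most $h$.

Suppose that in one call the paths from $S$ use length $\sigma$ between large nodes. Among the large nodes assigned to a path $P$ that have a non-large child leading to $S$, let $d_P$ be the greatest distance from the root, or 0 if there are none. Then $\max_Pd_P\le\sigma\le\sum_Pd_P$. The new edges of $P$ used by $S$ have total length between $d_P$ and $4d_P$. Hence $\sigma$ is replaced by a length in $[\sigma,4\beta\sigma]$.

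Different calls replace disjoint sets of edges. Therefore $c_T(S)$ never decreases, and it grows by a factor of at most $4\beta$ overall. □

For $\lambda>0$, the *net worth* of $T$ is $f_T(\lambda,p)=\max_S\,(p(S)-\lambda c_T(S))$, where $S$ may be empty. Let $\ell_w$ be the length of the edge above a node $w$, with $\ell_w=0$ at the root. The net worth is the root value of the recursion

$$f_v=(p(v)-\lambda)_+\ \text{ at a leaf},\qquad f_w=\Big(\sum_{j\text{ child of }w}f_j-\lambda\ell_w\Big)_+.\tag{3.1}$$

Put $Q_T=\max_{S\neq\emptyset}p(S)^2/c_T(S)$. Maximizing a quadratic in $\lambda$ gives

$$4\lambda f_T(\lambda,sp)\le s^2Q_T\qquad\text{for all } s\ge0.\tag{3.2}$$

Conversely, if $S$ attains $Q_T>0$, then

$$4\lambda f_T(\lambda,p)\ge\tfrac34Q_T\qquad\text{whenever }\ \frac{Q_T}{4p(S)}\le\lambda\le\frac{Q_T}{2p(S)}.\tag{3.3}$$

### 3.2. Priority Sampling

Fix an integer $K\ge4$. Given $a_1,\dots,a_m\ge0$, draw independent uniform $u_j\in(0,1)$, and call $a_j/u_j$ the *priority* of $j$. Let $\tau$ be the $(K+1)$-st largest priority, or 0 if $m\le K$. The estimator of Duffield, Lund, and Thorup [13] for $\sum_ja_j$ is

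$$\mathrm{PS}(a)=K\tau+\sum_j(a_j-\tau)_+.$$

Equivalently, it sums $\max(a_j,\tau)$ over the $K$ indices of highest priority.

**Lemma 3.3.** *Let $Y=\sum_ja_j$, fix any index $i$, and let $R=Y-a_i$.*

*(a) $\mathbb E\,\mathrm{PS}(a)=Y$.*

*(b) If $\theta\ge0$ and $a_j\le a'_j+\theta u_j$ for all $j$, then $\mathrm{PS}(a)\le\mathrm{PS}(a')+K\theta$.*

*(c) For $0<\delta\le1/2$ and $s\ge1$,*

$$\mathbb P(|\mathrm{PS}(a)-Y|>4\delta R)\le2e^{-\delta^2K/3},\qquad\mathbb P(|\mathrm{PS}(a)-Y|>sR)\le(e/s)^K.$$

*Proof.* Part (a) is from [13]. Condition on the $K$-th largest priority $\tau_j$ among the indices other than $j$. Index $j$ then contributes $\max(a_j,\tau_j)$ with probability $\min(1,a_j/\tau_j)$, so its expected contribution is $a_j$.

For (b), the function $t\mapsto Kt+\sum_j(a_j-t)_+$ is nondecreasing for $t\ge\tau$, because at most $K$ entries exceed $\tau$. The threshold $\tau'$ of $a'$ satisfies $\tau\le\tau'+\theta$. Evaluate the function at $t=\tau'+\theta$ and use $a_j\le a_j'+\theta$.

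For (c), assume that more than $K$ entries are positive, since otherwise $\mathrm{PS}(a)=Y$. The expected number of priorities above $t$ is $\mu(t)=\sum_j\min(1,a_j/t)$, and

$$\mathrm{PS}(a)-Y=\tau\,(K-\mu(\tau)).$$

If $\mu(\tau)<(1-\delta)K$, then more than $K$ priorities exceed the fixed number $t$ with $\mu(t)=(1-\delta)K$. If $\mu(\tau)>(1+\delta)K$, then at most $K$ exceed the fixed number $t$ with $\mu(t)=(1+\delta)K$. By the Chernoff bounds, each event has probability at most $e^{-\delta^2K/3}$. Outside these events, the inequality $\tau\mu(\tau)\le\tau+R$ gives $\tau\le4R/K$. This proves the first bound.

Finally, (b) gives $\mathrm{PS}(a)\ge a_i$, so $-R\le\mathrm{PS}(a)-Y\le K\tau$. If $K\tau>sR$, then $K$ indices other than $i$ have priority above $sR/K$. This has probability at most $(K/s)^K/K!\le(e/s)^K$. □

In (c), any one entry is exempt from the error. We will use this in the following form.

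**Corollary 3.4.** *There are an absolute constant $K_0$ and a random variable $\zeta\ge0$, with $\mathbb E\zeta=1$ and $\mathbb E\zeta^3\le4/3$, such that for $K=K_0$ and all $a$, $i$, and $t$,*

$$\mathbb E(\mathrm{PS}(a)-t)_+\le\mathbb E\Big(a_i+\zeta\sum_{j\ne i}a_j-t\Big)_+.$$

*Proof.* The case $R=0$ is trivial. Otherwise $X=(\mathrm{PS}(a)-a_i)/R$ is nonnegative and has mean 1. By Lemma 3.3(c), $\mathbb E(X-1)^4\le\delta_K$, where $\delta_K$ depends only on $K$ and tends to 0.

Let $\psi(s)$ be the supremum of $\mathbb E(X-s)_+$ over all such $X$. This function is convex, equals $1-s$ for $s\le0$, and satisfies

$$0\le\psi(s)-(1-s)_+\le\min\big(\delta_K^{1/4},\ \delta_K|s-1|^{-3}\big).$$

Define $\zeta$ by $\mathbb P(\zeta>s)=-\psi'(s+)$. Then $\zeta\ge0$, $\mathbb E(\zeta-s)_+=\psi(s)$, and $\mathbb E\zeta=1$, which gives the stated inequality. By dominated convergence,

$$\mathbb E\zeta^3=1+\int_0^\infty6s\,\big(\psi(s)-(1-s)_+\big)\,ds\longrightarrow1\quad\text{as }K\to\infty.\qquad\square$$

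### 3.3. The Sampled Dynamic Program

Give every non-root node $w$ of a prize tree an independent uniform $u_w$. Define $F_w(\lambda,p)$ by (3.1), with each sum replaced by $\mathrm{PS}$, computed with the numbers $u_j$ of the children. Write $F_T$ for the value at the root.

Every level now adds noise, and the positive part turns that noise into bias. We show that the combined effect is dominated by multiplying the whole input by a single random factor. Let $\xi\ge0$ have the distribution

$$\mathbb P(\xi>y)=\tfrac12\min\big\{1,(4/(3y))^3\big\}\qquad(y>0).$$

Thus $\mathbb P(\xi=0)=1/2$, $\mathbb E\xi=1$, and $\mathbb E\xi^2=8/3$. Below, $\xi_1,\xi_2,\dots$ are copies of $\xi$, independent of each other and of $\zeta$.

**Lemma 3.5.** *Let $a_1\ge\dots\ge a_m\ge0$ sum to 1, and let $X=a_1\xi_1+\zeta\sum_{j\ge2}a_j\xi_j$. Then $\mathbb E(X-s)_+\le\mathbb E(\xi-s)_+$ for all $s\ge0$.*

*Proof.* Both sides equal 1 at $s=0$. The left side is convex and the right side is affine on $[0,4/3]$, so we may assume $s\ge4/3$. The right side is then $\sigma=(4/3)^3/(4s^2)$. Moreover, $\mathbb E(x\xi-s)_+\le x^3\sigma$ for every constant $x\ge0$.

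For constants $x,y\ge0$, split according to which of $\xi_1,\xi_2$ vanish. When neither does, use that $x\xi_1+y\xi_2$ is a convex combination of $(x+y)\xi_1$ and $(x+y)\xi_2$. This gives

$$\mathbb E(x\xi_1+y\xi_2-s)_+\le\frac\sigma2\big[x^3+y^3+(x+y)^3\big].\tag{3.4}$$

By Jensen's inequality, replacing a weighted average of copies of $\xi$ by a single copy can only increase $\mathbb E(X-s)_+$. We use this to reduce to (3.4), and check that the bracket has expectation at most 2.

If $a=a_1\ge1/3$, merge all indices $j\ge2$ and put $r=1-a\le2/3$. With $x=a$ and $y=r\zeta$, the bounds $\mathbb E\zeta^2,\mathbb E\zeta^3\le4/3$ show that the bracket has expectation at most

$$2-3ar+ar^2+\tfrac23r^3\le2-3ar+\tfrac23ar+\tfrac89ar\le2.$$

If $a_1<1/3$, first multiply the term $a_1\xi_1$ by $\zeta$ as well. This can only increase the expectation, by convexity conditional on the $\xi_j$. Then merge the indices into two groups of weights $a,r\in[1/3,2/3]$. With $x=a\zeta$ and $y=r\zeta$, the bracket has expectation $(2-3ar)\,\mathbb E\zeta^3\le16/9$. □

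**Theorem 3.6.** *Let $K=K_0$. For a prize tree $T$ of any height, and all $p\ge0$, $\lambda>0$, and $t\ge0$,*

$$\mathbb EF_T(\lambda,p)\ge f_T(\lambda,p),\qquad\mathbb E\big(F_T(\lambda,p)-t\big)_+\le\mathbb E\big(f_T(\lambda,\xi p)-t\big)_+.$$

*Proof.* We prove both statements at every node by induction. The values at the children of a node are independent of each other and of the numbers $u_j$ used to combine them. The first statement therefore follows from Lemma 3.3(a) and Jensen's inequality.

At a leaf, the second statement is Jensen's inequality. Consider a node $w$ with children $1,\dots,m$, and let $g_j(s)=f_j(\lambda,sp)$. Each $g_j$ is continuous, convex, and nondecreasing, with $g_j(0)=0$. It suffices to prove

$$\mathbb E\big(\mathrm{PS}(F_1,\dots,F_m)-t\big)_+\le\mathbb E\Big(\sum_jg_j(\xi)-t\Big)_+\tag{3.5}$$

for $t>0$. The case $t=0$ then follows by continuity, and we apply (3.5) with $t+\lambda\ell_w$.

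If all $g_j$ vanish identically, then all $F_j$ vanish almost surely. Otherwise choose $s>0$ with $\sum_jg_j(s)=t$. Put $t_j=g_j(s)$, and number the children so that $t_1\ge\dots\ge t_m$. Let $Z_j=g_j(\xi_j)$. Apply Corollary 3.4 with $i=1$, and then apply the induction hypothesis to one child at a time. The left side of (3.5) is at most

$$\mathbb E\Big(Z_1+\zeta\sum_{j\ge2}Z_j-t\Big)_+.\tag{3.6}$$

Define

$$\Psi(z)=\Big(z_1+\zeta\sum_{j\ge2}z_j-t\Big)_+-(z_1-t_1)_+-\zeta\sum_{j\ge2}(z_j-t_j)_+.$$

As a function of $z_j$, this is nondecreasing below $t_j$ and nonincreasing above $t_j$. By convexity of $g_j$, the number $Z'_j=t_j\xi_j/s$ lies between $Z_j$ and $t_j$. Hence $\Psi(Z)\le\Psi(Z')$. Lemma 3.5 with $a_j=t_j/t$ now gives

$$\mathbb E\Psi(Z)\le\mathbb E\Psi(Z')=\frac ts\big[\mathbb E(X-s)_+-\mathbb E(\xi-s)_+\big]\le0.$$

Thus (3.6) is at most $\sum_j\mathbb E(g_j(\xi)-t_j)_+$. The differences $g_j(\xi)-t_j$ are all nonnegative when $\xi\ge s$ and all nonpositive otherwise. This sum therefore equals the right side of (3.5). □

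The benefit of sampling is that most leaves need to be known only roughly. Let $U_w$ be the product of the numbers $u$ on the path from the root to $w$, with $U_w=1$ at the root. Write $H_T(\lambda,p)=4\lambda F_T(\lambda,p)$.

**Lemma 3.7.** *Suppose that $T$ has height at most $h$ and that $|\tilde p(v)-p(v)|\le\eta\sqrt{U_v}$ at every leaf. Then, for every $K$ and $\lambda$,*

$$\tfrac12H_T(2\lambda,p)-\Delta\le H_T(\lambda,\tilde p)\le2H_T(\lambda/2,p)+\Delta\tag{3.7}$$

*whenever $\Delta\ge2K^h\eta^2$.*

*Proof.* With $\theta=\eta^2/(2\lambda)$, we have $\eta\sqrt{U_v}\le\lambda/2+\theta U_v$. We claim that at a node $w$ of height at most $i$,

$$F_w(2\lambda,p)-K^i\theta U_w\le F_w(\lambda,\tilde p)\le F_w(\lambda/2,p)+K^i\theta U_w.$$

This is immediate at the leaves. A child $j$ of $w$ has $U_j=U_wu_j$, so Lemma 3.3(b) gives the induction step. Multiply the inequality at the root by $4\lambda$. □

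### 3.4. The Sketch

We use two standard linear sketches. Each has coefficients in $\{0,\pm1\}$ and succeeds with probability $0.99$.

- **CountSketch [9]:** for a vector $z$ of dimension $n^{O(1)}$, it uses $O(D\log n)$ counters and returns $\tilde z$ with $\|\tilde z-z\|_\infty\le\|z\|_2/\sqrt D$.
- **AMS [2]:** it uses $O(1)$ counters and returns a number in $[\|p\|_2^2,\,2\|p\|_2^2]$.

Make $J=O(\log n)$ copies of each tree in $\mathcal T$, with independent numbers $u_w$.

**Lemma 3.8.** *Let $B\ge1$ and $0<\gamma\le1/2$. There is a linear sketch of*

$$B\,(K/\gamma^2)^h\,n^{2\gamma}(\log n)^{O(1)}$$

*bits that, with probability at least $0.9$, yields a number $\Delta\le2\|p\|_2^2/B$ and a vector $\tilde p$ for each copy, such that (3.7) holds for all copies and all $\lambda$.*

*Proof.* Let $z$ have one coordinate $\lceil U_v^{-1/2}\rceil p(v)$ for each leaf $v$ of each copy. Each vertex has $O(\log^2n)$ such coordinates, and $\mathbb EU_v^{-(1-\gamma)}\le\gamma^{-h}$. By subadditivity of $x^{1-\gamma}$ and Hölder's inequality,

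$$\mathbb E\|z\|_2^{2(1-\gamma)}\le O(\log^2n)\,\gamma^{-h}\sum_{v\in V}p(v)^{2(1-\gamma)}\le O(\log^2n)\,\gamma^{-h}n^\gamma\|p\|_2^{2(1-\gamma)}.$$

Hence, with probability $0.99$, we have $\|z\|_2^2\le W\|p\|_2^2$, where $W=O(\log^4n)\gamma^{-2h}n^{2\gamma}$.

Apply CountSketch to $z$ with $D=2K^hWB$, and divide each recovered coordinate by its multiplier. The hypothesis of Lemma 3.7 then holds with $2K^h\eta^2=\|p\|_2^2/B$. Take $\Delta$ to be the AMS estimate divided by $B$.

Finally, $\mathbb EU_v^{-1/2}\le2^h\le4n^2$. With probability $0.99$ all multipliers are $n^{O(1)}$, and we abort otherwise. Each counter therefore needs $O(\log n)$ bits. □

Let $\mathcal L$ be the set of powers of two in $[1/(16\Gamma L),\,L]$. Figure 1 gives the algorithm, in which $q$ is an absolute constant chosen below.

```
before the stream
    sample the trees of Lemma 3.2 and make J copies of each
    draw u_w at every non-root node of every copy
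on each update
    update the sketch of Lemma 3.8
after the stream
    recover Δ and the vectors p̃
    for each tree T and each λ in 𝓛
        compute H_T(λ, p̃) in all J copies
        keep the ⌈qJ⌉-th largest value
    Q̂ ← Δ + the maximum of the kept values
    return VAL = √(8 Γ Q̂) / α
```

FIGURE 1. Algorithm in Theorem 3.9

**Theorem 3.9.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $\alpha\ge C_\varepsilon\sqrt\rho$,*

$$M(G,\alpha)\le C_\varepsilon(1+\kappa/\alpha^2)\,n^\varepsilon.$$

*Proof.* Take $K=K_0$, $\gamma=\varepsilon/8$, and $\beta=(K/\gamma^2)^{8/\varepsilon}$. Then $\Gamma=O_\varepsilon(\rho)$ and $(K/\gamma^2)^h\le(K/\gamma^2)^2n^{\varepsilon/4}$. With

$$B=\lceil64\Gamma(1+\ln n)\kappa/\alpha^2\rceil,$$

the sketch has the stated size.

The case $p=0$ is trivial, so let $Q=OPT(p)^2\ge1$. Lemma 3.2(a) gives $Q_T\le2Q$ for all $T$. By Lemma 3.2(b), with probability $0.9$ some $T^*$ has $Q_{T^*}\ge Q/\Gamma$. Choose $\lambda^*$ as in (3.3) for this tree, with $\lambda^*/2\in\mathcal L$.

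Theorem 3.6 and (3.2) give, for all $T$, $\lambda$, and $t\ge0$,

$$\mathbb E\big(H_T(\lambda,p)-tQ_T\big)_+\le Q_T\,\mathbb E(\xi^2-t)_+.\tag{3.8}$$

Fix $t_0\ge1$ with $\mathbb E(\xi^2-t_0)_+\le1/4$, and put $q=1/(8t_0)$. For $H=H_{T^*}(\lambda^*,p)/Q_{T^*}$, Theorem 3.6, (3.3), and (3.8) give

$$\tfrac34\le\mathbb EH\le\tfrac14+t_0\,\mathbb P(H\ge\tfrac14)+\tfrac14.$$

Thus $\mathbb P(H\ge1/4)\ge2q$. On the other hand, (3.8) with $t=0$ and Markov's inequality give $\mathbb P(H_T(\lambda,p)>6Q_T/q)\le q/2$ for every $T$ and $\lambda$.

Take $J$ to be a large multiple of $\log n$, and consider the $\lceil qJ\rceil$-th largest value of $H_T(\lambda,p)$ among the copies. By the Chernoff bounds, with probability $0.99$ it is at least $Q_{T^*}/4$ at $(T^*,\lambda^*)$, and at most $6Q_T/q$ whenever $2\lambda\in\mathcal L$. Combining this with Lemmas 3.8 and 2.3,

$$\frac Q{8\Gamma}\le\widehat Q\le\frac{24Q}q+2\Delta\le\Big(\frac{24}q+\frac{\alpha^2}{16\Gamma}\Big)Q.$$

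If $\alpha^2\ge384\Gamma/q$, the right side is at most $\alpha^2Q/(8\Gamma)$. Hence $VAL\in[OPT/\alpha,\,OPT]$. The total failure probability is at most $0.21$. □

Each update changes $O(\log^3n)$ counters, and the final computation takes polynomially many arithmetic operations. With a larger $K$, the same sketch also handles the size constraint.

**Theorem 3.10.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $k$ and all $\alpha\ge C_\varepsilon(\log n)^{C_\varepsilon}$,*

$$M_k(G,\alpha)\le C_\varepsilon(1+\kappa_k/\alpha^2)\,n^\varepsilon.$$

*Proof.* Take $J=1$ and $K=\Theta(\log^3n)$, and define $\gamma$ and $\beta$ by the same formulas as before. Now $\Gamma$ is polylogarithmic. With $B=\lceil2048\Gamma^2(1+\ln n)\kappa_k/\alpha^2\rceil$, the sketch has the stated size.

Consider the computation of $F_T(\lambda,p)$ for all $T$ and all $\lambda$ with $2\lambda$ or $\lambda/2$ in $\mathcal L$. By Lemma 3.3(c) and a union bound, with probability $0.99$ every use of $\mathrm{PS}$ is within a factor $2^{1/h}$ of the sum of its arguments. Since $sf_w(\lambda,p)\le f_w(\lambda,sp)$ for $s\ge1$, induction gives

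$$f_T(\lambda,p/2)\le F_T(\lambda,p)\le f_T(\lambda,2p).$$

Write $\phi_T(\lambda)=4\lambda f_T(\lambda,p)$. Since $f_T(s\lambda,sp)=sf_T(\lambda,p)$, inequality (3.7) now gives, for $\lambda\in\mathcal L$,

$$\tfrac18\phi_T(4\lambda)\le H_T(\lambda,\tilde p)+\Delta\le8\phi_T(\lambda/4)+2\Delta.$$

Let $Q=OPT_k(p)^2$, which we may assume is positive, and compute

$$\widehat Q=\max_{T\in\mathcal T,\ \lambda\in\mathcal L}\min\{H_T(\lambda,\tilde p)+\Delta,\ \lambda^2k\}.$$

We claim that $\min\{\phi_T(\lambda),\lambda^2k\}\le16Q$ for all $\lambda>0$. Suppose that $S$ attains a positive net worth, and take the walk from Lemma 3.2(a). If $2c_T(S)\le k$, then $\phi_T(\lambda)\le p(S)^2/c_T(S)\le2Q$. Otherwise cut the walk into at most $4c_T(S)/k$ pieces of at most $k$ vertices. Since $p(S)>\lambda c_T(S)$, one piece has weight at least $\lambda k/4$, so $\lambda^2k\le16Q$. This proves the claim, and hence $\widehat Q\le256Q+2\Delta$.

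Conversely, let $S$ be optimal and let $T$ be given by Lemma 3.2(b). Choose $\lambda\in\mathcal L$ between $p(S)/(16\Gamma|S|)$ and twice this number. Then $f_T(4\lambda,p)\ge p(S)/2$, so

$$\tfrac18\phi_T(4\lambda)\ge\frac Q{16\Gamma},\qquad\lambda^2k\ge\frac Q{256\Gamma^2}.$$

Thus $\widehat Q\ge Q/(256\Gamma^2)$. For $\alpha\ge400\Gamma$, Lemma 2.3 also gives $\widehat Q\le\alpha^2Q/(256\Gamma^2)$. We return $VAL=16\Gamma\widehat Q^{1/2}/\alpha$. □

## 4. Analysis of Memory

We now show that the price of connectivity is also a lower bound, and then identify it with the burning number.

### 4.1. Lower Bound for Every Graph

In $t$-party disjointness, $t$ players hold subsets of an $m$-element set. The subsets are either pairwise disjoint, or share one common element and are otherwise disjoint. Distinguishing the two cases with sufficiently small constant error requires $\Omega(m/t)$ bits of communication [16]. This is an information complexity bound, so it also holds with shared randomness.

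**Theorem 4.1.** *For all $G$, $k$, and $\alpha\ge1$, we have $M_k(G,\alpha)=\Omega(\kappa_k/\alpha^2)$. This holds even without deletions and with any constant number of passes.*

*Proof.* Let $A$ attain $\kappa_k$, and put $\theta=OPT_k(\mathbf 1_A)\ge1$ and $t=\lfloor\alpha\theta\rfloor+1\le2\alpha\theta$. Given subsets of $A$, each player inserts one event at every vertex of their subset and passes the memory on.

If the subsets are disjoint, then $p\le\mathbf 1_A$ and $OPT_k(p)\le\theta$. Otherwise some vertex has weight $t$, so $OPT_k(p)>\alpha\theta$. An $\alpha$-approximation distinguishes the cases, and a constant number of independent copies makes its error small. With memory $s$, the communication is $O(ts)$. Therefore $s=\Omega(|A|/t^2)=\Omega(\kappa_k/\alpha^2)$. □

### 4.2. The Burning Number

The burning number $b=b(G)$ was introduced by Bonato, Janssen, and Roshanbin [8].

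**Theorem 4.2.** *Every connected graph satisfies $b/6\le\kappa\le\min(3b,\sqrt n)$.*

*Proof.* Let $|A|=m$. Taking a single vertex of $A$, or all of $V$, gives $OPT(\mathbf 1_A)^2\ge\max(1,m^2/n)\ge m/\sqrt n$. Hence $\kappa\le\sqrt n$.

Next, cover $G$ by at most $b$ balls of radius $b-1$, and assign every vertex to a nearest center. Centers whose cells are joined by an edge are at distance at most $2b-1$. Since $G$ is connected, all centers lie in a connected set of at most $2b^2$ vertices. Joining each vertex of $A$ to its center adds at most $mb$ vertices. If $m\ge b$, this gives

$$OPT(\mathbf 1_A)^2\ge\frac{m^2}{3mb}=\frac m{3b}.$$

If $m<b$, a single vertex gives the same bound. Hence $\kappa\le3b$.

For the lower bound, let $r=\lfloor b/2\rfloor\ge b/3$. Take a maximal set of vertices with pairwise distances at least $r$. The balls of radius $r-1$ around them cover $G$. If there were at most $r$ such vertices, we could give them distinct radii among $r-1,\dots,2r-2$ and obtain $b\le2r-1$, which is impossible. So we can choose $r$ of them to form a set $A$.

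Suppose that a connected set $S$ contains $j\ge2$ vertices of $A$. Traversing a spanning tree of $S$ twice gives a closed walk of length at least $jr$. Thus $|S|\ge jr/2$, and $j^2/|S|\le2j/r\le2$. It follows that $OPT(\mathbf 1_A)^2\le2$ and $\kappa\ge r/2\ge b/6$. □

The burning number has a polynomial-time 3-approximation [6], so the parameter $B$ in Theorem 3.9 can be chosen efficiently.

### 4.3. Memory Results

Theorems 3.9, 4.1, and 4.2 together give the main result.

**Theorem 4.3.** *There is an absolute constant $c>0$, and for every $\varepsilon\in(0,1)$ a constant $C_\varepsilon$, such that every connected graph satisfies*

$$c\,\frac{b(G)}{\alpha^2}\ \le\ M(G,\alpha)\ \le\ C_\varepsilon\Big(1+\frac{b(G)}{\alpha^2}\Big)n^\varepsilon$$

*for all $\alpha\ge C_\varepsilon\sqrt{\log n}$. On trees and outerplanar graphs, this holds for all $\alpha\ge C_\varepsilon$.*

Since $\kappa\le\sqrt n$, connectivity alone already guarantees a polynomial saving.

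**Corollary 4.4.** *With $O_\varepsilon(n^{1/2+\varepsilon})$ bits, the Elevated Mean statistic can be approximated within $O_\varepsilon(\sqrt{\log n})$ on every connected graph, and within $O_\varepsilon(1)$ on every tree. The exponent $1/2$ cannot be lowered, because a path has $b=\Theta(\sqrt n)$.*

## 5. Discussion

Theorem 4.3 requires $\alpha$ to be sufficiently large. We show that some such condition is necessary. A similar phenomenon occurs for Euclidean spanning trees [11].

In Boolean Hidden Matching, Alice holds $y\in\{0,1\}^N$, where $N$ is a multiple of 4. Bob holds a perfect matching of $[N]$ and a bit $w_{ij}$ for each matched pair. They are promised that $y_i\oplus y_j\oplus w_{ij}$ is the same for all matched pairs. Finding this common bit with one message from Alice requires $\Omega(\sqrt N)$ bits [15, 21].

**Proposition 5.1.** *There are arbitrarily large graphs with $b(G)\le4$ and $M(G,1.01)=\Omega(n^{1/4})$.*

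*Proof.* Subdivide once every edge of the complete graph on $[N]\times\{0,1\}$. The result has $n=\Theta(N^2)$ vertices and radius at most 3, so $b\le4$.

Alice inserts an event at each $(i,y_i)$. For each matched pair and each $x\in\{0,1\}$, Bob inserts an event at the midpoint of $(i,x)$ and $(j,x\oplus w_{ij})$. These midpoints and their endpoints form $N$ disjoint *triples*, which cover the original vertices.

If the common bit is 1, each triple has events at its midpoint and at one endpoint. Adding $N-1$ other midpoints connects all $2N$ events. Hence $OPT^2\ge4N/3$.

If the common bit is 0, half the triples have three events, and the others have an event only at the midpoint. Let $S$ be connected. If $|S|\le N$, or if $S$ meets at most one triple, then $p(S)^2/|S|\le N$. Otherwise $S$ meets $j\ge2$ triples. It contains an endpoint of each of them and at least $j-1$ vertices outside the triples.

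For the $i$-th triple met, let $p_i$ be the weight that $S$ takes from it, and let $s_i$ be one plus the number of vertices taken. Then $\sum_is_i\le|S|+1$. The ratio $p_i^2/s_i$ is at most $9/4$ for a triple of the first kind, and at most $1/3$ for one of the second. By the Cauchy–Schwarz inequality,

$$\frac{p(S)^2}{|S|}\le\frac{|S|+1}{|S|}\cdot\frac N2\Big(\frac94+\frac13\Big)\le\frac{31}{24}(N+1).$$

Since $32/31>1.01^2$, a $1.01$-approximation distinguishes the two cases for large $N$. Alice sends its memory to Bob. □

## 6. Conclusion

We showed that the burning number determines the memory needed to approximate the Elevated Mean statistic on each connected graph, up to a factor $n^\varepsilon$ and for the ratios in Theorem 4.3. For the $k$-Elevated Mean problem, Theorems 3.10 and 4.1 show that $\kappa_k$ plays the same role. Table 1 compares these bounds with storing the input. Its constants may depend on $\varepsilon$ and $d$.

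| Work | Graphs | Ratio | Memory sufficient | Memory necessary |
|---|---|---|---|---|
| [22], storing $p$ | all | $\sqrt2$ | $O(n\log n)$ | not studied |
| This | trees, outerplanar | $O(1)$ | $O(b\,n^\varepsilon)$ | $\Omega(b)$ |
| This | all connected | $O(\sqrt{\log n})$ | $O(b\,n^\varepsilon)$ | $\Omega(b/\log n)$ |
| This | grid $[m]^d$ | $O(\sqrt{\log n})$ | $O(n^{1/(d+1)+\varepsilon})$ | $\Omega(n^{1/(d+1)}/\log n)$ |
| This | all connected, size $\le k$ | $\operatorname{polylog}n$ | $O(\kappa_kn^\varepsilon)$ | $\Omega(\kappa_k/\operatorname{polylog}n)$ |

TABLE 1. Comparison of Memory Bounds

Three questions remain open.

- Does Theorem 4.3 hold for a large constant $\alpha$ on all graphs? The factor $\sqrt{\log n}$ enters only through the tree embedding.
- Can the factor $n^\varepsilon$ be replaced by a polylogarithmic one?
- How much memory is needed to return a near-optimal subgraph as well as its value?
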